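# Learning Theory of Local Tuning and Underregularization for Bias Corrected Regularization Kernel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed regression averages kernel estimators computed on $m$ blocks of $n$ observations, and it needs a regularization parameter suited to the total sample size $N=mn$. Guo, Shi and Wu suggested tuning the parameter on each block and raising it to the power $\log N/\log n$. In their experiment the bias corrected regularization kernel network tolerated this rule better than the uncorrected one. We ask for which targets the rule is right, and whether bias correction makes it safer. We work with Gaussian noise, polynomial eigenvalue decay and generalized cross-validation. The rule attains the oracle rate throughout a polynomial range of $m$ if and only if the target saturates the algorithm or has a spectral tail of exact power order. We also determine its worst-case rate. On a class where the uncorrected network is minimax optimal, the corrected one has only the rate of a single block. Finally, we compute the limiting risks in the original experiment and show that multiplying the kernel by a constant can reverse their order.

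## 1 Introduction

A simple way to learn from a large data set is to split it into blocks, fit each block separately and average the results. Averaging over $m$ blocks divides the variance by $m$ and leaves the bias as it is. Each block must therefore be fitted with less regularization than its own data would suggest. For the regularization kernel network (RKN), and for its bias corrected version (BCRKN), optimal rates follow when the parameter is a suitable power $N^{-\theta}$ of the total sample size [4, 11, 20].

The exponent $\theta$ is unknown. Guo, Shi and Wu [4, Section 3] suggested a remedy that needs no communication. A block of size $n$ finds its own best parameter $\hat\lambda$ and then uses
$$\hat\lambda^{\,p},\qquad p=\frac{\log N}{\log n}.$$
We call this the *power rule*. In a simulation with this rule BCRKN did markedly better than RKN, which was read as a sign that BCRKN is less sensitive to parameter selection.

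For which targets does the power rule work, and does bias correction make it more reliable? We answer the first question with a necessary and sufficient condition. The answer to the second is no. Saturation, usually counted as a defect of RKN, prevents the locally tuned parameter from being very large. Bias correction weakens this protection, and the price can be a power of $N$.

Section 2 states the main results. Section 3 compares them with earlier work and revisits the experiment of [4]. The proofs are in Sections 4–9.

## 2 Main results

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $\kappa^2=\sup_xK(x,x)$. Let $\rho$ be a probability measure on $\mathcal X$ with full support, and write $\|\cdot\|_\rho$ for the norm of $L^2_\rho$. The integral operator $L$ of $K$ acts on both $L^2_\rho$ and $\mathcal H_K$. Its positive eigenvalues are $\tau_1\ge\tau_2\ge\cdots$, with $L^2_\rho$-orthonormal eigenfunctions $\psi_i$. We assume
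$$\tau_i\asymp i^{-1/\beta}\quad\text{for some }0<\beta<1, \tag{1}$$
and we assume nothing about the eigenfunctions. The projection onto the span of $\{\psi_i:\tau_i\ge\lambda\}$ is denoted by $P_\lambda$.

The observations are independent copies of $(x,y)$, where $x\sim\rho$ and
$$y=f(x)+\epsilon,\qquad 0\ne f\in\mathcal H_K.$$
The noise $\epsilon\sim N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$.

For a block $D$ of size $n$, let $L_Dg=\frac1n\sum_ig(x_i)K_{x_i}$ and
$$R_\lambda=\lambda(\lambda I+L)^{-1},\qquad R_{D,\lambda}=\lambda(\lambda I+L_D)^{-1}.$$
For a fixed integer $k\ge1$ define
$$f^{(k)}_{D,\lambda}=\big(I+R_{D,\lambda}+\dots+R_{D,\lambda}^{k-1}\big)(\lambda I+L_D)^{-1}\frac1n\sum_{i=1}^ny_iK_{x_i}.$$
This is RKN for $k=1$ and BCRKN for $k=2$. Larger $k$ corresponds to repeated correction.

Let $\mathbf K$ be the kernel matrix and $\mathbf y$ the response vector of $D$. The residual vector is $M_\lambda\mathbf y$, where $M_\lambda=(I+\mathbf K/(n\lambda))^{-k}$. Each block takes the smallest minimizer $\hat\lambda$ over $[1/n,1]$ of the generalized cross-validation score [2]
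$$\mathrm{GCV}(\lambda)=\frac{n^{-1}|M_\lambda\mathbf y|^2}{(n^{-1}\operatorname{Tr}M_\lambda)^2}.$$
The same data are used for tuning and for fitting. The risk of the power rule is
$$\mathcal E_k(f)=\mathbf E\,\Big\|\frac1m\sum_{j=1}^mf^{(k)}_{D_j,\hat\lambda_j^p}-f\Big\|_\rho^2 .$$
In all limits $n\to\infty$, $m=m_n\to\infty$ and $\bar p:=\limsup p<\infty$.

### 2.1 Error bound for a fixed target

For a real sample size $s>0$ put
$$b(\lambda)=\|R_\lambda^kf\|_\rho^2,\qquad V(\lambda)=\sigma^2\operatorname{Tr}\big[(I-R_\lambda^k)^2\big],\qquad F_s(\lambda)=b(\lambda)+\frac{V(\lambda)}s .$$
Let $F_s^*$ be the minimum of $F_s$ on $(0,1]$ and $\mu(s)$ its smallest minimizer. Set
$$p^*=1+\frac1{\max\{1/\beta,\ 2k-2\}}.$$
When $\bar p<p^*$, using the oracle parameter $\mu(N)$ on every block gives risk $(1+o(1))F_N^*$ for every target (Proposition 6.1 and Lemma 7.1). Any loss relative to $F_N^*$ is therefore caused by the tuning rule.

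**Theorem 2.1.** *Fix $p_1,p_2\in(1,p^*)$ with $\log p_1/\log p_2$ irrational. For $0\neq f\in\mathcal H_K$ the following are equivalent.*

*(i) $\mathcal E_k(f)=O(F_N^*)$ for every sequence $m$ with $\bar p<p^*$.*

*(ii) $\mathcal E_k(f)=O(F_N^*)$ for the two sequences $m=\lceil n^{p_1-1}\rceil$ and $m=\lceil n^{p_2-1}\rceil$.*

*(iii) Either $f\in L^k(L^2_\rho)$, or there is $r\in(\frac12,k)$ such that $\|f-P_\lambda f\|_\rho\asymp\lambda^r$ as $\lambda\to0$.*

One exponent is not enough in (ii); see Remark 7.3. For targets that do not saturate the algorithm, even a logarithmic departure from a power law limits the number of machines.

**Corollary 2.2.** *Suppose $\|f-P_\lambda f\|_\rho^2\asymp\lambda^{2r}(\log\frac1\lambda)^a$ with $\frac12<r<k$ and $a\ne0$, and let $\bar p<p^*$. Then $\mathcal E_k(f)=O(F_N^*)$ if and only if $\log m=O(\log N/\log\log N)$.*

### 2.2 Error bound under the regularity condition

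For a fixed $B\ge\max\{2,\tau_1^{-r}\}$ let
$$\mathcal F_r=\{L^ru^*:\ \|u^*\|_\rho\le B,\ \|L^ru^*\|_\rho\ge1/B\}.$$
This is the usual regularity class with a neighbourhood of zero removed. The minimax rate under this regularity is $N^{-2r/(2r+\beta)}$ [1, 9].

**Theorem 2.3.** *Let $\frac12\le r\le k$ and $\bar p<2r+\beta$. If $r>1$, assume also that $\bar p<(2k+\beta)/(\beta+\max\{1,2r-2\})$. Then*
$$\sup_{f\in\mathcal F_r}\mathcal E_k(f)\ \asymp\ T_k:=\min\Big\{n^{-\frac{2r}{2r+\beta}},\ N^{-\frac{2r}{2k+\beta}}\Big\}.$$
*Moreover, for every $u^*$ in a dense $G_\delta$ subset of the closed span of the $\psi_i$, we have $\mathcal E_k(L^ru^*)>T_k/\log n$ for infinitely many $n$.*

For $k=2$ and $r<2$, these conditions on $\bar p$ cover the whole range $m\le N^{\min\{2,2r-1\}/(2r+\beta)}$ treated in [4].

Within the theorem, the rule is minimax optimal only at $r=k$, however slowly $m$ grows. For $r<k$, the additional blocks do not improve the worst-case rate until $m$ exceeds $N^{2(k-r)/(2k+\beta)}$.

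Bias correction still helps for $r$ near $2$, where RKN has saturated. For $r\le1$, however, $T_2\ge T_1$. At $r=1$ the comparison reads as follows.

**Corollary 2.4.** *If $m\le N^{2/(4+\beta)}$, then*
$$\sup_{f\in\mathcal F_1}\mathcal E_1(f)\asymp N^{-\frac2{2+\beta}},\qquad \sup_{f\in\mathcal F_1}\mathcal E_2(f)\asymp n^{-\frac2{2+\beta}}.$$
*Thus distributed RKN is minimax optimal, while distributed BCRKN has the rate of one block.*

## 3 Relations to existing work and discussions

The optimal rates for distributed RKN, BCRKN and spectral algorithms in [4, 9, 11, 16, 20] use a parameter chosen with knowledge of the regularity. Data-driven choices that exchange information between blocks are analysed in [10, 18, 19]. Rescaling a cross-validated bandwidth by a *known* power of the sample size is an older idea [12].

The closest work on the power rule is a 2022 paper of Liu et al., which we know through the account in [18, Section 2.2]. There the rule is called the logarithmic mechanism, and its analysis assumes that the optimal parameter is a power of the sample size. Theorem 2.1 shows that an assumption of this kind is necessary and identifies the targets that satisfy it. We know of no earlier converse or sharp worst-case rate for the rule.

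Szabó and van Zanten [17] showed in the white noise model that distributed marginal likelihood tuning fails on certain signals. The lower bound in Theorem 2.3 borrows their idea of a component that a single block cannot see.

Several other ingredients have precedents. The optimality of GCV on one data set is classical for fixed designs [7], and is proved for random designs under concentration assumptions on the features in [13]. Saturation and the relation between bias and spectral tails are treated in [8, 14]. The limit taken in Lemma 7.2 follows Hyers' method for approximate functional equations [5].

We now return to the experiment in [4], whose model comes from [20]. Here $\rho$ is uniform on $[0,1]$, $f(x)=\min\{x,1-x\}$ and $\sigma^2=\frac15$. We take
$$K(x,t)=\gamma\,(1+\min\{x,t\}),$$
where $\gamma=1$ in the original. The constant $\gamma>0$ only relabels the regularization path.

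**Theorem 3.1.** *In this model let $p\to p_0\in[1,2)$. For $k=1,2$,*
$$N^{3/4}\mathcal E_k(f)\to A_kc_k^{3/2}\big(\chi_k^{3/2}+3\chi_k^{-1/2}\big),\qquad N^{3/4}F_N^*\to4A_kc_k^{3/2},$$
*where $A_1=2$, $A_2=\frac14$, $c_1=\sqrt{1/120}$, $c_2=\sqrt{13/120}$ and $\chi_k=(\gamma c_k)^{p_0-1}$.*

This target satisfies Theorem 2.1(iii) with $r=\frac34$, so both methods have the oracle rate. With oracle tuning, the risk ratio of BCRKN to RKN tends to $13^{3/4}/8\approx0.86$ for every $\gamma$. Under the power rule with $p_0=\frac32$, it tends to about $0.67$ when $\gamma=1$, in line with the observation in [4]. When $\gamma=100$ it tends to about $1.84$. Asymptotically, BCRKN loses less in the original model because $c_2$ is closer to $1$ than $c_1$ is.

The local tuning method is not specified in [4]. All our results also hold when $\hat\lambda$ is replaced by the ideal local choice $\mu(n)$, so they are not peculiar to GCV. Our treatment of data reuse relies on Gaussian noise, and we do not claim that the ranges of $\bar p$ are the largest possible.

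## 4 Preliminary lemmas

In Sections 4–6 the target may depend on $n$, subject to $\|f\|_K\le B_0$ and $\|f\|_\rho\ge1/B_0$. Constants, including a small exponent $c>0$, may change from line to line. They depend only on $K,\rho,\sigma,k,B_0$ and a bound for $p$. We take $n$ large and put
$$\ell=(\log n)^2,\qquad\nu=\ell^4/n,\qquad\langle g,h\rangle_D=\langle L_Dg,h\rangle_K,\qquad\|g\|_\lambda^2=\|g\|_\rho^2+\lambda\|g\|_K^2 .$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

Write $f_i=\langle f,\psi_i\rangle_\rho$ and $R_i=\lambda/(\lambda+\tau_i)$, and define the following functions of $\lambda$:
$$\mathcal N=\sum_i(1-R_i),\qquad Q=\sum_if_i^2R_i^{2k}(1-R_i),\qquad W=\sigma^2\sum_iR_i^k(1-R_i)(1-R_i^k).$$
Since $\lambda R_i'=R_i(1-R_i)$, we have
$$\lambda b'=2kQ,\qquad\lambda V'=-2kW,\qquad b(\lambda)\le b(t\lambda)\le t^{2k}b(\lambda)\quad(t\ge1). \tag{2}$$

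**Lemma 4.1.** *On $(0,1]$ we have $\mathcal N\asymp V\asymp W\asymp\lambda^{-\beta}$ and*
$$\lambda^{2k}\lesssim Q\le b\le\|R_\lambda f\|_\rho^2\le\sum_iR_if_i^2\le\lambda\|f\|_K^2 .$$
*The function $\mu$ is nonincreasing, and for large $s$*
$$Q(\mu(s))=W(\mu(s))/s,\qquad\mu(s)\lesssim s^{-1/(2k+\beta)}.$$
*If $b(\lambda)\lesssim\lambda^{2r}$, which always holds with $r=\frac12$, then $F_s^*\lesssim s^{-2r/(2r+\beta)}$ and $\mu(s)\gtrsim s^{-1/(2r+\beta)}$.*

**Proof.** By (1), $V,W\lesssim\mathcal N\lesssim\lambda^{-\beta}$. The indices in $[\lambda^{-\beta},2\lambda^{-\beta}]$ give the reverse bounds. By Cauchy–Schwarz,
$$Q\gtrsim\lambda^{2k}\sum_i\tau_if_i^2\ge\lambda^{2k}\|f\|_\rho^4/\|f\|_K^2.$$
The rest of the chain follows from $R_i\le\min\{1,\lambda/\tau_i\}$.

For $s<s'$, adding the optimality inequalities for $\mu(s)$ and $\mu(s')$ gives $V(\mu(s))\le V(\mu(s'))$. Hence $\mu(s)\ge\mu(s')$. Next, $\lambda F_s'=2k(Q-W/s)$ is positive for $\lambda\ge Cs^{-1/(2k+\beta)}$, so $\mu(s)$ is a stationary point below this level. The last assertion follows from $V(\mu(s))/s\le F_s^*\le F_s(s^{-1/(2r+\beta)})$. ∎

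We next introduce empirical coordinates. Let $\hat\tau_1\ge\dots\ge\hat\tau_n$ be the eigenvalues of $\mathbf K/n$, with orthonormal eigenvectors $\mathbf a_i$. Put $Y_i=\mathbf a_i^\top\mathbf y/\sqrt n$. Given the inputs,
$$Y_i=\theta_i+\sigma z_i/\sqrt n$$
with independent standard normal $z_i$.

For $\hat\tau_i>0$, the functions $\phi_i=(n\hat\tau_i)^{-1/2}\sum_j(\mathbf a_i)_jK_{x_j}$ are $\mathcal H_K$-orthonormal eigenfunctions of $L_D$, and $\theta_i=\hat\tau_i^{1/2}\langle f,\phi_i\rangle_K$. For the other indices $\theta_i=0$. With $\hat R_i=\hat R_i(\lambda)=\lambda/(\lambda+\hat\tau_i)$,
$$f^{(k)}_{D,\lambda}=\sum_{\hat\tau_i>0}(1-\hat R_i^k)\,\hat\tau_i^{-1/2}Y_i\,\phi_i. \tag{3}$$
Define $\hat{\mathcal N},\hat Q,\hat V,\hat W$ by replacing $(R_i,f_i)$ with $(\hat R_i,\theta_i)$.

We use three known inequalities. For $t\ge1$, each holds with probability at least $1-2e^{-t}$.

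**(a)** [3, Lemma 17] With $g_\lambda=\log(2e\mathcal N(\lambda)(1+\lambda/\tau_1))$,
$$\|(L+\lambda I)^{-1/2}(L-L_D)(L+\lambda I)^{-1/2}\|\le\frac{4\kappa^2tg_\lambda}{3n\lambda}+\sqrt{\frac{2\kappa^2tg_\lambda}{n\lambda}} .$$

**(b)** [15, Lemma 2] The mean of $n$ independent copies of a Hilbert space valued variable $\xi$ with $\|\xi\|\le M$ is within $2Mt/n+\sqrt{2t\,\mathbf E\|\xi\|^2/n}$ of $\mathbf E\xi$.

**(c)** [6, Lemma 1] For fixed $w_i\ge0$, $\ |\sum_iw_i(z_i^2-1)|\le2|w|_2\sqrt t+2|w|_\infty t$.

We always take $t=\ell$. The functions of $\lambda\in[1/n,1]$ to which we apply (b) and (c) have Lipschitz constants polynomial in $n$ when $\max_i|z_i|\le\ell$, which holds w.o.p. A union bound over a grid of polynomial size therefore makes those estimates uniform in $\lambda$.

**Lemma 4.2.** *There is an event $\mathcal A$, depending only on the inputs and holding w.o.p., on which for all $\lambda\in[\nu,1]$ and $g\in\mathcal H_K$*
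$$\big|\|g\|_D^2-\|g\|_\rho^2\big|\le\ell^{-1}\|g\|_\lambda^2,\qquad\hat{\mathcal N}\lesssim\lambda^{-\beta},\qquad|\hat V-V|+|\hat W-W|\lesssim\ell^{-1}\lambda^{-\beta}.$$

**Proof.** The first bound follows from (a) at $\lambda=\nu$, because $g_\nu=O(\log n)$. It implies $L_D+\lambda I\succeq\frac12(L+\lambda I)$, and so
$$\hat{\mathcal N}\le\frac2n\sum_i\|(L+\lambda I)^{-1/2}K_{x_i}\|_K^2.$$
The summands have mean $\mathcal N$ and are at most $\kappa^2/\lambda$. Thus (b) gives the second bound.

Set $\hat\tau_i=0$ for $i>n$. By the min–max principle, $|\hat\tau_i-\tau_i|\le\ell^{-1}(\tau_i+\lambda)$, so $|\hat R_i-R_i|\le\ell^{-1}$. The summands of $V$ and $W$ are polynomials in $1-R_i$ with a double zero at the origin. Each therefore changes by at most $C\ell^{-1}[(1-R_i)+(1-\hat R_i)]$. Summing over $i$ proves the third bound. ∎

**Lemma 4.3.** *For $\lambda\in[\nu,1]$ define*
$$\zeta(\lambda)=\sum_{j=1}^{k+1}\|(L+\lambda I)^{-1/2}(L-L_D)R_\lambda^jf\|_K,\qquad\eta(\lambda)=\frac1n\min\Big\{\frac{\|R_\lambda f\|_\rho^2}\lambda,\ \frac{\|R_\lambda f\|_K^2}{\lambda^{\beta}}\Big\}.$$
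*Then $\mathbf E\zeta^2\lesssim\eta\lesssim1/n$, and w.o.p. $\zeta\lesssim\ell/\sqrt n$ for all such $\lambda$. On $\mathcal A$,*
$$\|(R_{D,\lambda}^j-R_\lambda^j)f\|_\lambda\le2\zeta(\lambda),\qquad1\le j\le k+1 .$$

**Proof.** The $j$th term of $\zeta$ is the norm of a centred mean of copies of $\xi=(R_\lambda^jf)(x)(L+\lambda I)^{-1/2}K_x$. Here $\|\xi\|_K\lesssim\lambda^{-1/2}$. Bounding either factor uniformly gives $\mathbf E\|\xi\|_K^2\lesssim n\eta\lesssim1$. This and (b) prove the first claims.

The last claim follows from
$$R_{D,\lambda}^j-R_\lambda^j=\sum_{i=1}^jR_{D,\lambda}^{j-i}(L_D+\lambda I)^{-1}(L-L_D)R_\lambda^i$$
and $\|(L+\lambda I)^{1/2}(L_D+\lambda I)^{-1/2}\|^2\le2$. ∎

## 5 Analysis of the locally tuned parameter

The function $F_n$ may be very flat or have several minima. Nevertheless, GCV is trapped between the oracle parameters of two nearby sample sizes.

**Proposition 5.1.** *Let $\delta=\delta_n=(\log n)^{-3/2}$. Then w.o.p. $\mu(ne^{\delta})\le\hat\lambda\le\mu(ne^{-\delta})$.*

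**Proof.** Write $\mathrm{GCV}=\Sigma/d^2$, with $\Sigma=\sum_{i\le n}\hat R_i^{2k}Y_i^2$ and $d=\frac1n\sum_{i\le n}\hat R_i^k$. Then $\lambda\,\mathrm{GCV}'=2kU/d^2$, where
$$U=\sum_i\hat R_i^{2k}(1-\hat R_i)Y_i^2-\frac{\Sigma}{nd}\sum_i\hat R_i^k(1-\hat R_i).$$
Put $Z=Q+W/n$. By Lemma 4.1,
$$nZ\gtrsim n\lambda^{2k}+\lambda^{-\beta}\ge n^{\beta/(2k+\beta)}. \tag{4}$$
The estimates below hold w.o.p., uniformly on $[1/n,1]$.

For $\lambda\le\nu$ we have $\hat{\mathcal N}(\lambda)\le(\nu/\lambda)\hat{\mathcal N}(\nu)$. Hence $\hat{\mathcal N}\lesssim\ell^4\lambda^{-\beta}$ throughout, and $d=1+O(n^{-c})$.

We claim that
$$|\hat Q-Q|\lesssim Z/\ell. \tag{5}$$
For $\lambda\le\nu$, both $Q$ and $\hat Q$ are at most $\nu B_0^2$, and (4) suffices. For $\lambda\ge\nu$, note that $Q=\|(R_\lambda^k-R_\lambda^{k+1})f\|_\lambda^2$. Likewise $\hat Q=\|h\|_D^2+\lambda\|h\|_K^2$ with $h=(R_{D,\lambda}^k-R_{D,\lambda}^{k+1})f$. Lemmas 4.2 and 4.3 give
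$$\hat Q^{1/2}=(1+O(1/\ell))\big(Q^{1/2}+O(\ell/\sqrt n)\big),$$
and (5) follows from (4).

For weights $w_i\in[0,1]$ depending only on the inputs, (c) and the Gaussian tail bound give
$$\Big|\sum_iw_i\Big(Y_i^2-\theta_i^2-\frac{\sigma^2}n\Big)\Big|\lesssim\frac\ell{\sqrt n}\Big(\sum_iw_i\theta_i^2+\frac{1+\sum_iw_i}n\Big)^{1/2}.$$
For $w_i=\hat R_i^{2k}$ we have $\sum w_i\theta_i^2\le\lambda B_0^2$ and $\sum w_i=n-O(\hat{\mathcal N})$. Thus $\Sigma/d=\sigma^2+O(\lambda+n^{-c})$. By (4), replacing $\Sigma/d$ with $\sigma^2$ changes $U$ by $O(n^{-c}Z)$. For $w_i=\hat R_i^{2k}(1-\hat R_i)$, the right side above is $O(\ell^3\sqrt{Z/n})=O(n^{-c}Z)$. Consequently
$$U=\hat Q-\hat W/n+O(n^{-c}Z). \tag{6}$$

On $[1/n,\nu]$ we have $\hat Q\lesssim\ell^4/n$, $Z\lesssim n^{\beta-1}$ and
$$\hat W(\lambda)\ge(\lambda/\nu)^k\hat W(\nu)\gtrsim\ell^{-4k-4}n^\beta.$$
So $U<0$ there, and $\hat\lambda\ge\nu$.

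On $[\nu,1]$, (5), (6) and Lemma 4.2 give $U/d^2=Q-W/n+O(Z/\ell)$. By (2), with $\varepsilon=C/\ell$,
$$(1-\varepsilon)b'+(1+\varepsilon)V'/n\le\mathrm{GCV}'\le(1+\varepsilon)b'+(1-\varepsilon)V'/n .$$
Since $V'<0$ and $\varepsilon=o(\delta)$, this yields
$$(1-\varepsilon)F'_{ne^{-\delta}}<\mathrm{GCV}'<(1+\varepsilon)F'_{ne^{\delta}}.$$
Both $\mu(ne^{\pm\delta})$ lie in $[\nu,1]$. Integrating the left inequality shows that every $\lambda>\mu(ne^{-\delta})$ has a larger score than $\mu(ne^{-\delta})$. Integrating the right one excludes $\nu\le\lambda<\mu(ne^\delta)$ in the same way. ∎

## 6 Error analysis with a data dependent parameter

A parameter chosen from the data is correlated with the noise. This creates an additional bias, which averaging does not reduce. We control it using the fact that GCV ignores the signs of the $Y_i$.

**Proposition 6.1.** *Let $\nu\le\lambda_-\le\lambda_+\le1$ be deterministic. Let $\Lambda\in[1/N,1]$ be a function of the inputs, of $|Y_1|,\dots,|Y_n|$, and possibly of randomness independent of $D$. Suppose that $\Lambda\in[\lambda_-,\lambda_+]$ w.o.p., and that $T=T(n)$ satisfies*
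$$b(\lambda_+)+V(\lambda_-)/N\lesssim T,\qquad\eta(\lambda_\pm)=o(T).$$
*Then the risk $\mathcal E$ of the average of $m$ independent copies of $\hat f=f^{(k)}_{D,\Lambda}$ satisfies*
$$b(\lambda_-)+\frac{V(\lambda_+)}N-o(T)\le\mathcal E\le b(\lambda_+)+\frac{V(\lambda_-)}N+o(T). \tag{7}$$

**Proof.** We have $T\gtrsim1/N$, and every moment of the random quantities below is at most polynomial in $n$. By Cauchy–Schwarz, exceptional events contribute $o(T)$. We may therefore clip $\Lambda$ to $[\lambda_-,\lambda_+]$, and use inside expectations any inequality valid on $\mathcal A$. By independence,
$$\mathcal E=\Big(1-\frac1m\Big)\|f-\mathbf E\hat f\|_\rho^2+\frac1m\mathbf E\|\hat f-f\|_\rho^2. \tag{8}$$

*Step 1: intermediate residuals.* Put $g=R_{\lambda_-}^kf$ and $\hat g=R_{D,\lambda_-}^kf$. Call a random function $h$ *intermediate* if $h=\hat g+v$, where
$$v=\sum_{\hat\tau_i>0}\alpha_i\langle f,\phi_i\rangle_K\phi_i,\qquad0\le\alpha_i\le\hat R_i^k(\lambda_+)-\hat R_i^k(\lambda_-).$$
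We show that every such $h$ satisfies
$$b(\lambda_-)-o(T)\le\|\mathbf Eh\|_\rho^2\le\mathbf E\|h\|_\rho^2\le b(\lambda_+)+o(T). \tag{9}$$

Let $\hat b=\|R_{D,\lambda_+}^kf\|_D^2$, $w=h-g$ and $\zeta=\zeta(\lambda_-)$. Both $\|h\|_D^2$ and $\|\hat g\|_D^2$ are at most $\hat b$. By Lemma 4.3, $\hat b^{1/2}\le\|R_{\lambda_+}^kf\|_D+C\zeta(\lambda_+)$. Hence
$$\mathbf E\hat b\le b(\lambda_+)+o(T),\qquad\mathbf E\zeta^2=o(T).$$
Also,
$$\alpha_i\le\hat R_i^k(\lambda_+)\big(1-\hat R_i^k(\lambda_-)\big)\le k\hat R_i^k(\lambda_+)\frac{\hat\tau_i}{\hat\tau_i+\lambda_-}.$$
This gives $\|v\|_D^2+\lambda_-\|v\|_K^2\le k^2\hat b$, and therefore $\|w\|_{\lambda_-}\lesssim\hat b^{1/2}+\zeta$. By the definition of $\zeta$,
$$|\langle w,g\rangle_\rho-\langle w,g\rangle_D|\le\zeta\|w\|_{\lambda_-}. \tag{10}$$

Expanding $h=g+w$ in both norms, we get
$$\|h\|_\rho^2\le\hat b+\big(\|g\|_\rho^2-\|g\|_D^2\big)+2\zeta\|w\|_{\lambda_-}+\ell^{-1}\|w\|_{\lambda_-}^2 .$$
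The term in parentheses has mean zero. This proves the upper bound in (9).

For the lower bound, write
$$\langle w,g\rangle_D=\langle v,\hat g\rangle_D+\langle\hat g-g,\hat g-w\rangle_D.$$
The first term equals $\sum_i\alpha_i\hat R_i^k(\lambda_-)\theta_i^2\ge0$. With (10) and Lemma 4.3 we obtain $\langle w,g\rangle_\rho\ge-C\zeta(\hat b^{1/2}+\zeta)$. Thus
$$\|\mathbf Eh\|_\rho^2\ge\|g\|_\rho^2+2\mathbf E\langle w,g\rangle_\rho\ge b(\lambda_-)-o(T).$$

*Step 2: the bias.* Let $\mathbf E^*$ denote expectation given the inputs. Under $\mathbf E^*$ the $Y_i$ are independent Gaussians, so
$$\mathbf E^*\big[Y_i\,\big|\,|Y_1|,\dots,|Y_n|\big]=|Y_i|\tanh(n\theta_i|Y_i|/\sigma^2)=\omega_i\theta_i .$$
Here $\omega_i\ge0$ and $\mathbf E^*\omega_i=1$; we take $\omega_i=1$ when $\theta_i=0$. It follows that
$$\mathbf E^*[\hat R_i^k(\Lambda)Y_i]=\theta_i\,\mathbf E^*[\omega_i\hat R_i^k(\Lambda)].$$
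The last expectation lies between $\hat R_i^k(\lambda_-)$ and $\hat R_i^k(\lambda_+)$. By (3), $f-\mathbf E^*\hat f$ is intermediate, so (9) bounds $\|f-\mathbf E\hat f\|_\rho^2$ on both sides.

*Step 3: the variance.* By (3), $\hat f-f=\xi-R_{D,\Lambda}^kf$, where
$$\xi=\sigma\sum_{\hat\tau_i>0}(1-\hat R_i^k(\Lambda))(n\hat\tau_i)^{-1/2}z_i\phi_i.$$
Termwise monotonicity in $\Lambda$ gives
$$\frac{\hat V(\lambda_+)}n\le\mathbf E^*\|\xi\|_D^2\le\frac{\hat V(\lambda_-)}n,\qquad\mathbf E^*\|\xi\|_{\lambda_-}^2\le\frac{2k^2\sigma^2\hat{\mathcal N}(\lambda_-)}n .$$
By Lemma 4.2, $m^{-1}\mathbf E\|\xi\|_\rho^2$ lies between $V(\lambda_+)/N-o(T)$ and $V(\lambda_-)/N+o(T)$.

The function $R_{D,\Lambda}^kf$ is intermediate, so its mean square norm is $O(T)$. Hence
$$m^{-1}\mathbf E\|\hat f-f\|_\rho^2=m^{-1}\mathbf E\|\xi\|_\rho^2+O(T/\sqrt m).$$
Substituting in (8) proves (7). ∎

By Proposition 5.1, the choice $\Lambda=\hat\lambda^p$ lies w.o.p. between
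$$\lambda_-=\mu(ne^\delta)^p\qquad\text{and}\qquad\lambda_+=\mu(ne^{-\delta})^p.$$
So does the ideal choice $\mu(n)^p$. From now on $\lambda_\pm$ denote these two numbers.

## 7 Error analysis for a fixed target

**Lemma 7.1.** *If $\bar p<p^*$, then $\eta(\lambda)=o(F_N(\lambda))$ uniformly on $[\nu,1]$, and $\lambda_-$ and $\mu(N)$ are eventually at least $\nu$. Consequently, for each fixed $C$ and all large $n$ with $\lambda_+\le C\lambda_-$,*
$$\mathcal E_k(f)\asymp F_N(\mu(n)^p). \tag{11}$$

**Proof.** Let $q=\max\{1/\beta,2k-2\}$. Since $q+2\ge2k$, Hölder's inequality gives
$$\|R_\lambda f\|_\rho^{2(q+1)}\le\Big(\sum_iR_i^{q+2}f_i^2\Big)\Big(\sum_iR_if_i^2\Big)^q\lesssim b(\lambda)\lambda^q .$$
Therefore
$$\Big(\frac{\eta}{F_N}\Big)^{q+1}\lesssim\frac1{n^{q+1}\lambda F_N^q}\lesssim\frac{N^q\lambda^{q\beta-1}}{n^{q+1}}\le n^{q(p-p^*)}\to0 .$$
Both $\lambda_-$ and $\mu(N)$ are $\gtrsim n^{-p/(1+\beta)}$, and $p^*\le1+\beta$. Finally, (11) follows from (7) with $T=b(\lambda_+)+V(\lambda_-)/N$, using (2) and $V\asymp\lambda^{-\beta}$. ∎

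The necessity part of Theorem 2.1 rests on the next lemma. Its difficulty is that near-optimal parameters may fill long intervals, so the hypothesis does not directly give a functional equation with bounded error.

**Lemma 7.2.** *Let $h:[0,\infty)\to\mathbb R$ be nondecreasing, with $h(t)\ge t-C_0$ for some $C_0>0$. For real $u$ put*
$$\Phi(u)=\sup_{t\ge0}\min\{h(t),u-\beta t\}.$$
*Let $p_1,p_2>1$ with $\log p_1/\log p_2$ irrational. Suppose that for each $p\in\{p_1,p_2\}$ and every large $u$, some $t\geq0$ satisfies*
$$\min\{h(t),u-\beta t\}\ge\Phi(u)-C_0,\qquad\min\{h(pt),pu-\beta pt\}\ge\Phi(pu)-C_0. \tag{12}$$
*Then $h(t)=2rt+O(1)$ for some $r>0$.*

**Proof.** Fix $p\in\{p_1,p_2\}$ and set
$$h_1=h,\qquad h_2(t)=h(pt)/p,\qquad\Phi_1=\Phi,\qquad\Phi_2(u)=\Phi(pu)/p.$$
Each $\Phi_i$ is obtained from $h_i$ by the formula defining $\Phi$. It is continuous and nondecreasing, and $u/2-C_0\le\Phi_i(u)\le u$ for $u\ge0$. By (12), a common $t$ attains both suprema to within $C_0$. Let $\Delta=\Delta(u)=|\Phi_1(u)-\Phi_2(u)|$.

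*Step 1: a large gap forces slow growth.* Let $u$ be large and $\Delta\ge4C_0$. Choose the indices so that $\Phi_j(u)=\Phi_i(u)+\Delta$, and let $v>u$ be the first point with $\Phi_i(v)=\Phi_i(u)+\Delta/2$.

For $w\in[u,v]$ we have $\Phi_j(w)\ge\Phi_i(w)+\Delta/2$. The common point $t$ for $w$ therefore satisfies
$$w-\beta t\ge\Phi_i(w)+\Delta/4,\qquad h_i(t)\ge\Phi_i(w)-C_0 .$$
Hence $\Phi_i(w-\Delta/4)\ge\Phi_i(w)-C_0$. Applying this at $w=v,v-\Delta/4,\dots$ gives
$$\Delta/2\le C_0\big(4(v-u)/\Delta+1\big).$$
So $v-u\ge c_0\Delta^2$ with $c_0=1/(16C_0)$, and
$$\Phi_i(u+c_0\Delta^2)\le\Phi_i(u)+\Delta/2. \tag{13}$$
The linear bounds on $\Phi_i$ now imply $\Delta(u)=O(\sqrt u)$.

*Step 2: $\Phi(u)/u$ converges.* By Step 1,
$$\Big|\frac{\Phi(pu)}{pu}-\frac{\Phi(u)}u\Big|=O(u^{-1/2}).$$
Thus $\Psi_p(u)=\lim_{j\to\infty}\Phi(p^ju)/(p^ju)$ exists locally uniformly on $(0,\infty)$. It is continuous and invariant under $u\mapsto pu$, and $\Psi_p(u)-\Phi(u)/u\to0$ as $u\to\infty$.

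In particular $\Psi_{p_1}-\Psi_{p_2}\to0$. So $\Psi_{p_1}(p_2u)-\Psi_{p_1}(u)$ tends to zero. Being invariant under $u\mapsto p_1u$, this difference vanishes identically. Since $p_1$ and $p_2$ generate a dense subgroup of $(0,\infty)$, the function $\Psi_{p_1}$ is a constant $\vartheta\in[\frac12,1]$. Hence
$$\varphi(u):=\Phi(u)-\vartheta u=o(u).$$

*Step 3: $\varphi$ is bounded.* Fix a large $u_0$. For $0<\varepsilon\le1$ let
$$A_\varepsilon=\sup_{u\ge u_0}\frac{1+|\varphi(u)|}{1+\varepsilon u}<\infty .$$
The constants below do not depend on $\varepsilon$. If $\Delta\ge4C_0$, then (13) and $u+c_0\Delta^2=O(u)$ give
$$\vartheta c_0\Delta^2\le\Delta/2+CA_\varepsilon(1+\varepsilon u).$$
As $A_\varepsilon(1+\varepsilon u)\ge1$, we conclude in all cases that $\Delta(u)\lesssim\sqrt{A_\varepsilon(1+\varepsilon u)}$ for $u\ge u_0$.

Telescoping gives $\varphi(u)=\sum_{j\ge0}p^{-j}(\Phi_1-\Phi_2)(p^ju)$. Therefore
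$$1+|\varphi(u)|\lesssim\sqrt{A_\varepsilon(1+\varepsilon u)}\,\sum_{j\ge0}p^{-j/2}.$$
It follows that $A_\varepsilon\lesssim\sqrt{A_\varepsilon}$, so $A_\varepsilon\lesssim1$. Letting $\varepsilon\to0$ shows that $\varphi$ is bounded on $[u_0,\infty)$.

Finally, monotonicity of $h$ gives $\Phi(h(t)+\beta t)=h(t)$. Hence $(1-\vartheta)h(t)=\vartheta\beta t+O(1)$. This forces $\vartheta<1$ and proves the lemma. ∎

**Proof of Theorem 2.1.** We first show that (iii) is equivalent to
$$b(\lambda)\asymp\lambda^{2r}\quad\text{for some }r. \tag{14}$$
We have $b\gtrsim\lambda^{2k}$, and $b=o(\lambda)$ by dominated convergence. So (14) forces $\frac12<r\le k$. By monotone convergence, the case $r=k$ is equivalent to $\sum_if_i^2\tau_i^{-2k}<\infty$, that is, to $f\in L^k(L^2_\rho)$.

For $r<k$, let $\Gamma(\lambda)=\|f-P_\lambda f\|_\rho^2$. Then
$$b(\lambda)\asymp\sum_if_i^2\min\{1,\lambda/\tau_i\}^{2k}=2k\int_1^\infty\Gamma(t\lambda)\,t^{-2k-1}dt. \tag{15}$$
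Thus $\Gamma\asymp\lambda^{2r}$ implies (14). Conversely, (14) gives $\Gamma\lesssim\lambda^{2r}$. Splitting the integral at $H>1$ then gives
$$\lambda^{2r}\lesssim\Gamma(H\lambda)+H^{2r-2k}\lambda^{2r}.$$
A large fixed $H$ yields $\Gamma\gtrsim\lambda^{2r}$.

*(iii) implies (i).* Under (14), Lemma 4.1 and $b(\mu(s))\le F_s^*$ give $\mu(s)\asymp s^{-1/(2r+\beta)}$. Hence $\lambda_\pm\asymp\mu(N)$, and (11) gives (i).

*(i) implies (ii).* This is immediate.

*(ii) implies (iii).* Put $h(t)=-\log b(e^{-t})$. Then
$$F_{e^u}(e^{-t})\asymp e^{-\min\{h(t),u-\beta t\}},\qquad F^*_{e^u}\asymp e^{-\Phi(u)}.$$
For large $u$ there are $\gtrsim u^{3/2}$ integers $n\in[e^u,e^{u+1}]$ whose intervals $[ne^{-\delta_n},ne^{\delta_n}]$ are disjoint. On their union, $\log\mu$ is monotone and $O(u)$. So one of these integers satisfies $\mu(ne^{-\delta_n})\le2\mu(ne^{\delta_n})$.

For this $n$ and $m=\lceil n^{p_j-1}\rceil$, (ii) and (11) give $F_N(\mu(n)^p)\lesssim F_N^*$. Also $F_n(\mu(n))=F_n^*$. Take $t=-\log\mu(n)=O(u)$. Since $n\asymp e^u$, $N\asymp e^{p_ju}$ and $p=p_j+O(1/u)$, these two facts and (2) give (12) for $p_j$. Lemma 7.2 now yields (14). ∎

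**Proof of Corollary 2.2.** By (15), $b(\lambda)\asymp\lambda^{2r}(\log\frac1\lambda)^a$ as $\lambda\to0$. Hence $F_s(\lambda)=O(F_s^*)$ exactly when $\lambda\asymp(s\log^as)^{-1/(2r+\beta)}$. It follows that
$$\lambda_\pm\asymp\mu(N)\,(\log n)^{-a(p-1)/(2r+\beta)}.$$
By (11), the oracle rate is attained exactly when $(p-1)\log\log n=O(1)$. This is the stated condition, because $p-1=\log m/\log n$. ∎

**Remark 7.3.** Fix $p_1\in(1,p^*)$ and let
$$H(t)=t\Big(\frac32+a\sin\frac{2\pi\log t}{\log p_1}\Big),$$
with $a>0$ so small that $\frac54\le H'\le\frac74$. Take $f_i^2=e^{-H(-\log\tau_i)}-e^{-H(-\log\tau_{i+1})}$ when $\tau_i<1$, and $f_i=0$ otherwise. Then $f\in\mathcal H_K$, and (15) gives $b(e^{-t})\asymp e^{-H(t)}$. So (iii) fails.

On the other hand, $\mu(e^u)\asymp e^{-t}$, where $H(t)+\beta t=u$. Since $H(p_1t)=p_1H(t)$, we get $\mu(n)^{p_1}\asymp\mu(n^{p_1})$. By (11), the rule attains the oracle rate for $m=\lceil n^{p_1-1}\rceil$.

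## 8 Error analysis under the regularity condition

**Proof of Theorem 2.3.** Put $\lambda_0=N^{-1/(2k+\beta)}$ and
$$T=T_k=\min\{n^{-2r/(2r+\beta)},\lambda_0^{2r}\}.$$

*Upper bound.* Uniformly on $\mathcal F_r$ we have $b(\lambda)\lesssim\lambda^{2r}$. Lemma 4.1 gives
$$N^{-1/(2r+\beta)}\lesssim\lambda_-\le\lambda_+\lesssim\lambda_0 .$$
In particular $\lambda_-\ge\nu$, and $V(\lambda_-)/N\lesssim N^{-2r/(2r+\beta)}\le T$. For the bias we have both $b(\lambda_+)\lesssim\lambda_0^{2r}$ and
$$b(\lambda_+)\le b(\mu(ne^{-\delta}))\le F^*_{ne^{-\delta}}\lesssim n^{-2r/(2r+\beta)}.$$

It remains to check that $\eta(\lambda_\pm)=o(T)$. We always have $\eta\lesssim1/n=o(n^{-2r/(2r+\beta)})$. If $r\le1$, then $\|R_\lambda f\|_\rho^2\lesssim\lambda^{2r}$, so
$$\eta(\lambda_\pm)\lesssim\frac{\lambda_0^{2r}}{n\lambda_0}.$$
If $r>1$, then $\|R_\lambda f\|_K^2\lesssim\lambda^{\min\{2r-1,2\}}$, so
$$\eta(\lambda_\pm)\lesssim\frac{\lambda_0^{2r}}{n\lambda_0^{\beta+\max\{1,2r-2\}}}.$$
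In each case the denominator tends to infinity by the assumptions on $\bar p$. Thus (7) holds uniformly on $\mathcal F_r$, and $\mathcal E_k(f)\lesssim T$.

*Lower bound.* Fix a nonzero finite combination $u_0^*$ of the $\psi_i$. Let $\tau=\tau_{i(n)}$ be the largest eigenvalue not exceeding $T^{1/(2r)}$. By (1), $\tau^{2r}\asymp T$. For a small fixed $a\in(0,1]$ take
$$f=L^r(u_0^*+a\psi_{i(n)}).$$
The estimates above apply to this target, with constants depending on $u_0^*$.

For large $n$ the two components are orthogonal. The first contributes $O(\lambda^{2k})$ to $Q$. The second contributes at most
$$a^2\tau^{2r}\min\{1,\tau/\lambda\}\le a^2\tau^{2r+\beta}\lambda^{-\beta}\le a^2\lambda^{-\beta}/n .$$
For small $a$, this is at most $W(\lambda)/(2s)$ whenever $s\le2n$. The equation $Q(\mu(s))=W(\mu(s))/s$ then forces $\mu(ne^\delta)\gtrsim n^{-1/(2k+\beta)}$. Hence $\lambda_-\gtrsim\lambda_0\ge\tau$, and (7) gives
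$$\mathcal E_k(f)\ge a^2\tau^{2r}\Big(\frac{\lambda_-}{\lambda_-+\tau}\Big)^{2k}-o(T)\ge c(u_0^*,a)\,T. \tag{16}$$
With $u_0^*=\psi_1$, this target belongs to $\mathcal F_r$.

*Generic targets.* For fixed $n$, the likelihood and the loss are continuous in $u^*$ at each sample. By Fatou's lemma, $u^*\mapsto\mathcal E_k(L^ru^*)$ is lower semicontinuous. So the set
$$\mathcal U_J=\{u^*:\ \mathcal E_k(L^ru^*)>T_k/\log n\text{ for some }n\ge J\}$$
is open in the closed span of the $\psi_i$. It is dense by (16), since $a$ can be arbitrarily small. Baire's theorem applied to $\bigcap_J\mathcal U_J$ completes the proof. ∎

**Proof of Corollary 2.4.** The condition on $m$ means that $p\le(4+\beta)/(2+\beta)$, which is less than $2+\beta$. Apply Theorem 2.3 with $r=1$ and $k=1,2$. ∎

## 9 Error analysis for the example

**Proof of Theorem 3.1.** First let $\gamma=1$. The eigenvalue problem is $-\tau\psi''=\psi$ with $\psi'(0)=\psi(0)$ and $\psi'(1)=0$. Indexing from $j=0$, we get $\tau_j=\omega_j^{-2}$, where $\omega_j\tan\omega_j=1$ and $\omega_j=j\pi+o(1)$. The eigenfunctions are $\psi_j(x)=(\sqrt2+o(1))\cos(\omega_j(1-x))$. Thus (1) holds with $\beta=\frac12$.

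Integration by parts gives
$$\int_0^1f(x)\cos(\omega(1-x))\,dx=\frac{2\cos(\omega/2)-1-\cos\omega}{\omega^2}.$$
Therefore $\omega_j^4f_j^2$ tends to $32$ along $j\equiv2\pmod4$, and to $0$ along the other indices. Riemann sums now give, as $\lambda\to0$,
$$b(\lambda)\sim\frac8\pi\lambda^{3/2}\int_0^\infty\frac{t^{4k-4}}{(1+t^2)^{2k}}\,dt=A_k\lambda^{3/2}$$
and
$$V(\lambda)\sim\frac{\lambda^{-1/2}}{5\pi}\int_0^\infty\Big(1-\frac{t^{2k}}{(1+t^2)^k}\Big)^2dt=3A_kc_k^2\lambda^{-1/2}.$$
For $k=1,2$, the first integral equals $\pi/4$ and $\pi/32$, and the second equals $\pi/4$ and $13\pi/32$.

For general $\gamma$, replace $\lambda$ with $\lambda/\gamma$. Locally uniformly in $\chi>0$,
$$s^{3/4}F_s(\chi\gamma c_ks^{-1/2})\to A_kc_k^{3/2}(\chi^{3/2}+3\chi^{-1/2}).$$
The limit has its unique minimum at $\chi=1$. Since $\mu(s)\asymp s^{-1/2}$, it follows that $\mu(s)\sim\gamma c_ks^{-1/2}$. Hence
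$$\lambda_\pm\sim(\gamma c_k)^{p_0}N^{-1/2}=\chi_k\gamma c_kN^{-1/2}.$$
As $p_0<2$, we have $\lambda_-\ge\nu$ and $\eta(\lambda_\pm)\lesssim N^{-1/4}/n=o(N^{-3/4})$. The theorem follows from (7) with $T=N^{-3/4}$. ∎

**Remark 9.1.** Tuning at two scales removes the dependence on $\gamma$. Let each machine also compute the GCV parameter $\tilde\lambda$ on $\lceil\sqrt n\rceil$ further observations, and use
$$\Lambda=\hat\lambda^{2p-1}\tilde\lambda^{2-2p},$$
clipped to $[1/N,1]$. Suppose that $b(\lambda)/\lambda^{2r}$ and $\lambda^\beta V(\lambda)$ have positive finite limits at zero, and that $\bar p<p^*$. As above, $\mu(s)$ is asymptotic to a constant multiple of $s^{-1/(2r+\beta)}$. Proposition 5.1 then gives $\Lambda=(1+o(1))\mu(N)$ w.o.p. By Proposition 6.1 and Lemma 7.1, the risk is $(1+o(1))F_N^*$.
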